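# Best-case sequencing depth for the single-cell empirical distribution in Wasserstein space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a favourable population of cells be sequenced more shallowly than the general theory prescribes? Kim, Kubal and Schiebinger showed that, with $m$ reads, the noisy empirical distribution of a population of intrinsic dimension $k$ can reach Wasserstein error of order $m^{-1/(k+2)}$. Their lower bound leaves room for $m^{-1/(k+1)}$. We study this gap one population at a time, assuming that each cell's weight is at least a fixed fraction of the average. If both Wasserstein dimensions equal $k$ and every cell expresses more than $k+1$ genes, then the smallest error in $W_p$, $1\le p\le2$, is $m^{-1/(k+2)+o(1)}$, and the optimal number of cells is $m^{k/(k+2)+o(1)}$. The condition on the number of genes is sharp: among populations that fill a simplex of dimension $k\ge3$, every exponent between $1/(k+2)$ and $1/(k+1)$ occurs in $W_1$. For evenly expressed populations with a small-ball bound, sequenced above a constant depth, we also prove a finite-sample lower bound whose constants do not depend on the number of genes. It is attained when $k>2p$ and the weights are uniform.

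**MSC:** 62G05, 49Q22, 52A40.

**Keywords:** RNA sequencing, Wasserstein distance, lower bounds, Brenier map, Blaschke–Santaló inequality.

## 1. Introduction

A single-cell RNA-sequencing experiment divides $m$ reads among $n$ cells. More cells explore the population better, but each is then measured less accurately. Kim, Kubal and Schiebinger [7] quantified this trade-off through the Wasserstein distance between the population and the empirical distribution of the measured profiles. At depth $t=m/n$, their upper bound has a sampling term $n^{-1/k}$ and a noise term $t^{-1/2}$, which balance at $m^{-1/(k+2)}$. Their lower bound on the noise term is $t^{-1}$, which balances at $m^{-1/(k+1)}$. Closing the gap between the bounds is left as a question in Remark 2.9 of the first arXiv version of [7].

The gap has a real source. Sequencing moves each cell by about $t^{-1/2}$, but the population as a whole can move much less, because displaced cells take each other's places. For instance, $t$ reads per cell turn the uniform distribution on the simplex into the uniform distribution on a grid of mesh $1/t$. A worst-case example therefore cannot settle the matter. We need to know which populations benefit from this cancellation, and by how much.

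We show that cancellation has a geometric price. If sequencing moves the population by only $\varepsilon\ll t^{-1/2}$, then the population must look full-dimensional at all scales between $\varepsilon$ and $1/(t\varepsilon)$. This rules out any gain in the exponent for populations of lower dimension, and it determines the largest possible gain in finite samples.

### 1.1. Setup and contributions

We use the model of [7]. There are $d\ge2$ genes, and we put $D=d-1$. A population is a probability measure $\mu$ on the simplex $\Delta_D\subset\mathbb R^d$, equipped with the $\ell_1$ distance.

The cells and their sampling frequencies $(X_i,U_i)$, $1\le i\le n$, are i.i.d. with $X_i\sim\mu$. The frequency $U_i>0$ may depend on $X_i$. With $u_i=U_i/\sum_jU_j$, the read counts and the measured profiles are

$$
(m_1,\dots,m_n)\sim\mathrm{Mult}(m,\boldsymbol u),\qquad m_i\widehat X_i\sim\mathrm{Mult}(m_i,X_i).
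$$

The profiles are measured independently given the cells and the counts. A cell with no reads is assigned an arbitrary profile. Write

$$
\mu_n=\frac1n\sum_i\delta_{X_i},\qquad \widehat\mu_n(m)=\frac1n\sum_i\delta_{\widehat X_i},
$$

$$
\mathcal E_p(n,m)=\mathbb E\,W_p(\widehat\mu_n(m),\mu),\qquad \mathcal E_p^*(m)=\min_{1\le n\le m}\mathcal E_p(n,m).
$$

We ask two questions.

- **(I)** Given $n$ and $m$, how small can the error be for the most favourable population?
- **(II)** Given one fixed population, what are the best error and the best number of cells as $m\to\infty$?

Theorems 2.5 and 2.6 answer (I), up to constants that do not depend on $d$, for evenly expressed populations with a $k$-dimensional small-ball bound. For $k>2p$, uniform weights and depth above a constant, the answer is the minimum of $1$ and

$$
n^{-1/k}+\Big(\frac{dn}{m}\Big)^{\frac{D-k}{2D-k}}n^{-\frac1{2D-k}}+\frac{dn}{m}.
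$$

Theorem 2.9 answers (II) for every population whose two Wasserstein dimensions equal $k$ and whose cells express more than $k+1$ genes. It needs no smoothness or evenness. Theorem 2.10 shows that the remaining, full-dimensional case behaves differently.

As in [7], all results concern the noisy empirical distribution itself. They are not lower bounds for other estimators.

### 1.2. Comparison to related work

The lower bound in [7] tests the two measures against the convex function $\|x\|_2^2/2$. We replace this with a function assembled from Brenier potentials adapted to $\mu$. The use of a transport map to convert small volume into large curvature goes back to Gromov's proof of the isoperimetric inequality [4]; see also [2]. Bounding the gradient image of a section of a convex function by a polar body is a standard device for the Monge–Ampère equation [5]. The bound $n^{-1/k}$ for arbitrary $n$-point measures is classical; see [13].

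For two genes, the effect of sequencing on $\mu$ is the error in de Finetti's theorem. Mijoule, Peccati and Swan [9] showed that it lies between $t^{-1}$ and $t^{-1/2}$, and that every intermediate power occurs. Theorem 2.10(b) is a multivariate counterpart of their examples. The rate $t^{-1}$ for Beta and Dirichlet laws is due to Goldstein and Reinert [3] and Janson [6]. Our Lemma 3.1 is a version with the explicit dependence on the parameters that we need.

Another line of work allows arbitrary estimators and studies the worst population. It includes binomial mixtures [11, 12], sequencing budgets for moments and marginals [14], and the recent minimax rates of Liu [8] for a distribution of means under a measurement budget. Such bounds exhibit hard populations. Ours hold for each population satisfying the hypotheses, and we know of no earlier bound of this kind that reaches the exponent $1/(k+2)$.

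### 1.3. Organization

Section 2 contains the preliminaries and the theorems. Section 3 builds the populations that attain the bounds. Section 4 gives the proofs, and Section 5 discusses what remains open.

## 2. Main results

### 2.1. Preliminaries

**Definition 2.1** ([13]). Let $\mathcal N(r,\tau;\mu)$ be the least number of closed balls of radius $r$, with centres in $\mathbb R^d$, whose union has $\mu$-mass at least $1-\tau$. The lower and upper Wasserstein dimensions are

$$
d_*(\mu)=\lim_{\tau\to0}\liminf_{r\to0}\frac{\log\mathcal N(r,\tau;\mu)}{\log(1/r)},
$$

$$
d_p^*(\mu)=\inf\Big\{a>2p:\ \limsup_{r\to0}\frac{\log\mathcal N(r,r^{ap/(a-2p)};\mu)}{\log(1/r)}\le a\Big\}.
$$

By [13, Theorem 1], $\mathbb EW_p(\mu_n,\mu)=O(n^{-1/k})$ for every $k>d_p^*(\mu)$.

**Definition 2.2.** The *evenness* of a profile is the ratio of the geometric and arithmetic means of its coordinates,
$$\mathrm{ev}(x)=d\,(x_1\cdots x_d)^{1/d}\in[0,1].$$
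For $0\le k\le D$, $L\ge1$ and $0<\gamma<1$, let $\mathcal M_d(k,L,\gamma)$ be the set of populations such that

$$
\mu(\mathrm{ev}\ge\gamma)\ge\tfrac12,\qquad \mu(B(x,r))\le Lr^k\quad\text{for all }x\text{ and all }r>0.
$$

The second condition is vacuous when $k=0$.

The following assumption is in force throughout.

**Assumption 2.3.** There is $c_*\in(0,1]$ such that, for every $n$, almost surely $u_i\ge c_*/n$ for all $i$.

This is the assumption of [7] without its exceptional set of cells. Those cells could receive no reads, and their profiles would then be arbitrary.

Let $I$ be an independent uniform index, and put $(X,T,\widehat X)=(X_I,m_I,\widehat X_I)$. Let $\nu=\mathbb E\,\widehat\mu_n(m)$ be the law of $\widehat X$. Then

$$
W_1(\nu,\mu)\le\mathcal E_1\le\mathcal E_p,\qquad \mathcal N(\mathcal E_1/\tau,\tau;\mu)\le n. \tag{2.1}
$$

The first part follows from convexity and monotonicity in $p$. For the second, take a realization of $\widehat\mu_n(m)$ with error at most $\mathcal E_1$ and apply Markov's inequality.

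Given the weights and $I$, the count $T$ is binomial with mean at least $c_*t$, where $t=m/n$. Hence

$$
\mathbb ET=t,\qquad \mathbb E\frac1{T+1}\le\frac1{c_*t},\qquad \mathbb P(T=0)\le e^{-c_*t}. \tag{2.2}
$$

In particular, $\mathbb P(T<a)\le(a+1)/(c_*t)$ and $\mathbb E[T^{-1};T\ge1]\le2/(c_*t)$.

Besides Kantorovich duality, we use two classical theorems.

- **Brenier's theorem** [1]. For compactly supported probability measures $\alpha,\beta$ on $\mathbb R^D$, with $\alpha$ absolutely continuous, the gradient of some convex function pushes $\alpha$ to $\beta$.
- **The Blaschke–Santaló inequality** [10]. Every convex body $P\subset\mathbb R^D$ has an interior point $b$ such that $\mathrm{vol}(P)\,\mathrm{vol}((P-b)^\circ)\le\omega_D^2$. Here $\circ$ denotes the polar body, and $\omega_D\le(2\pi e/D)^{D/2}$ is the volume of the Euclidean unit ball.

We also use the fact that, in any $D$-dimensional normed space, a ball of radius $R$ contains at most $(1+2R/r)^D$ points at mutual distances greater than $r$. It is therefore covered by that many balls of radius $r$.

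Finally, Stirling's formula gives the following bounds for $\mathrm{Po}(\lambda,j)=e^{-\lambda}\lambda^j/j!$:

$$
\mathrm{Po}(\lambda,j)\le\min\{\lambda^{-1/2},(j+1)^{-1/2}\},\qquad \mathrm{Po}(j,j)\ge\frac1{e\sqrt j}\quad(j\ge1). \tag{2.3}
$$

### 2.2. Theorems

The first theorem describes the populations that sequencing leaves almost unchanged.

**Theorem 2.4.** *For $\gamma,\tau\in(0,1)$ there is $C=C(\gamma,\tau,c_*)$ with the following property. Let $\mu$ be any population on any number of genes. Suppose that $\varepsilon\ge d/t$ and $W_1(\nu,\mu)\le\varepsilon$, and put $\rho=d/(t\varepsilon)$. Then, apart from a set of $\mu$-mass $11\tau$, the set $\{\mathrm{ev}\ge\gamma\}$ is covered by at most*

$$
\mathcal N(\varepsilon,\tau;\mu)\,(C\varepsilon/\rho)^D
$$

*balls of radius $\rho$.*

Passing from radius $\rho$ to a smaller radius $\varepsilon$ can multiply a covering number by at most $(3\rho/\varepsilon)^D$. The theorem says that, up to a factor $C^D$, this maximal growth must take place.

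To answer question (I), define

$$
\Psi_k(n,m)=\min\Big\{1,\ n^{-1/k}+\Big(\frac{dn}{m}\Big)^{\frac{D-k}{2D-k}}n^{-\frac1{2D-k}}+\frac{dn}{m}\Big\},
$$

where the term $n^{-1/k}$ is omitted if $k=0$.

**Theorem 2.5.** *There are $c,t_0>0$, depending only on $k,L,\gamma,c_*$, such that every $\mu\in\mathcal M_d(k,L,\gamma)$ satisfies*

$$
\mathcal E_p(n,m)\ge c\,\Psi_k(n,m)\qquad\text{for all }p\ge1\text{ and }m\ge t_0n.
$$

**Theorem 2.6.** *Let $p\in[1,2]$, and let $k=0$ or $k>2p$. There are $L$ and $C$, depending only on $k$ and $p$, with the following property. For all $n,m$ and all $d$ with $D\ge k$ and $D>2p$, there is $\mu\in\mathcal M_d(k,L,(8e)^{-2})$ such that, under uniform weights,*

$$
\mathcal E_p(n,m)\le C\,\Psi_k(n,m).
$$

The population in Theorem 2.6 depends on $n$ and $m$.

The case $k=0$ needs no assumption on dimension. Its middle term is $\sqrt{dn/m}\,n^{-1/(2D)}$. Thus, for $m\ge dn$, no evenly expressed population beats the noise term $\sqrt{dn/m}$ of [7] by more than a factor of order $n^{1/(2D)}$.

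For $k>0$, substitution in Theorem 2.5 gives the following.

**Corollary 2.7.** *Let $0<k\le d-2$, $\mu\in\mathcal M_d(k,L,\gamma)$ and $m\ge t_0n$. Put $n_0=(m/d)^{k/(k+2)}$. Then*

$$
\mathcal E_p(n,m)\ge c\min\Big\{1,\ \Big(\frac dm\Big)^{\frac1{k+2}}\max\Big[\Big(\frac{n_0}n\Big)^{\frac1k},\Big(\frac n{n_0}\Big)^{\frac{D-k-1}{2D-k}}\Big]\Big\}.
$$

The maximum is at least $1$, and $\mathbb E\|X\|_0\in[d/2,d]$ on this class. So the rate $(\mathbb E\|X\|_0/m)^{1/(k+2)}$ of [7], including its sparsity factor, is a lower bound for every member of the class. For fixed $d$ and $k<d-2$, only $n\asymp n_0$ can attain it.

When very many genes are well expressed, a simpler argument works without evenness.

**Proposition 2.8.** *For every population,*

$$
\mathcal E_1(n,m)\ge\frac14\,\mathbb E\|\widehat X-X\|_1-\frac{1+\sqrt{\log n}}{\sqrt{c_*t}}.
$$

This bound is void once $\log n$ exceeds a constant multiple of $d$. It therefore cannot answer question (II), to which we now turn.

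**Theorem 2.9.** *Let $\mu$ be a fixed population with $\|X\|_0\ge s\ge2$ almost surely, and let $k>0$.*

*(a) If $d_*(\mu)\ge k$, then for every $p\ge1$,*

$$
\mathcal E_p^*(m)\ge m^{-1/\min\{k+2,\,s\}-o(1)}.
$$

*If $\mathcal N(r,\tau_0;\mu)\ge ar^{-k}$ for some $a,\tau_0>0$ and all $r\le1$, then $\mathcal E_p^*(m)\ge c\,m^{-1/\min\{k+2,s\}}$ for some $c>0$.*

*(b) If $p\in[1,2]$ and $d_*(\mu)=d_p^*(\mu)=k<s-1$, then*

$$
\mathcal E_p^*(m)=m^{-\frac1{k+2}+o(1)},
$$

*and every minimizing number of cells satisfies $n^*(m)=m^{\frac k{k+2}+o(1)}$.*

A cell expressing $s$ genes lies on a face of dimension $s-1$. The condition $k<s-1$ says that the population has lower dimension than the faces it occupies. The last theorem shows that this condition cannot be relaxed to $k\le s-1$.

**Theorem 2.10.** *Fix $d$, let $k=D$, and take uniform weights.*

*(a) If $p\in[1,2]$ and $D>2p$, the uniform distribution on $\Delta_D$ has $\mathcal E_p^*(m)\asymp m^{-1/(k+1)}$.*

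*(b) If $D\ge3$, then for every $\kappa\in[k+1,k+2]$ there is a population with $\|X\|_0=d$ almost surely, $d_*(\mu)=d_1^*(\mu)=k$, and $\mathcal E_1^*(m)\asymp m^{-1/\kappa}$.*

The error is therefore not monotone in the intrinsic dimension. A population in the interior of the simplex with both dimensions equal to some $k\in(D-1,D)$ is polynomially harder to approximate than the uniform distribution.

## 3. Extremal populations

Our examples are mixtures of narrow Dirichlet laws. For $\ell\ge1$, write $\mu K_\ell$ for the law of the profile measured with exactly $\ell$ reads from a cell drawn from $\mu$.

### 3.1. Sequencing a Dirichlet population

**Lemma 3.1.** *If $a_1,\dots,a_d$ are positive integers and $Q=\mathrm{Dir}(a)$, then*

$$
W_2(QK_\ell,Q)\le\frac2\ell\sum_g\sqrt{a_g}.
$$

*Proof.* Put $\alpha=\sum_ga_g$, and split $\{1,\dots,\alpha\}$ into blocks of sizes $a_g$. Let $V$ be uniform on $\{v\in\mathbb R_+^\alpha:\sum_jv_j=\ell\}$. The block sums of $V/\ell$ have law $Q$.

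Let $J=\lfloor V\rfloor$, coordinatewise, and $R=\ell-\sum_jJ_j<\alpha$. By translation invariance, $\mathbb P(J=z)$ depends only on $\sum_jz_j$. Given $R$, the vector $J$ is therefore uniform among nonnegative integer vectors with sum $\ell-R$. This is the law of $\mathrm{Mult}(\ell-R,w)$ with $w\sim\mathrm{Dir}(1,\dots,1)$.

Given $V$, draw $w\sim\mathrm{Dir}(1+J)$ and then $J'\sim\mathrm{Mult}(R,w)$. By conjugacy, given $R$, we have $w\sim\mathrm{Dir}(1,\dots,1)$ and $J+J'\sim\mathrm{Mult}(\ell,w)$. So the block sums of $(J+J')/\ell$ have law $QK_\ell$. Moreover,

$$
\mathbb E[(J_j')^2\mid R]\le\frac R\alpha+\frac{2R^2}{\alpha(\alpha+1)}\le3.
$$

Thus $\zeta_j=J_j+J_j'-V_j$ has second moment at most $4$. The $\zeta_j$ are exchangeable and sum to zero, so $\mathbb E\zeta_i\zeta_j\le0$ for $i\ne j$. Their sum over block $g$ therefore has $L^2$ norm at most $2\sqrt{a_g}$. Minkowski's inequality finishes the proof. ∎

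### 3.2. Sampling error

We use the usual multiscale matching bound [13, Proposition 1] in the following form.

**Lemma 3.2.** *Let $p\in[1,2]$ and $k>2p$. Let $\lambda$ be supported on a set $S$ of diameter at most $R$. Suppose that, for $r\le R$, every subset of $S$ with mutual distances greater than $r$ has at most $(C_0R/r)^k$ points. Then*

$$
\mathbb EW_p^p(\lambda_n,\lambda)\le CR^pn^{-p/k},
$$

*where $C$ depends only on $C_0$ and a lower bound on $k-2p$. If the points of $S$ have mutual distances greater than some $\rho\le R$, then also*

$$
\mathbb EW_p^p(\lambda_n,\lambda)\le C(C_0,k)\,\rho^p\sqrt{(R/\rho)^k/n}.
$$

*Proof.* Put $r_j=R2^{-j}$, and let $S_j\subset S$ be maximal with mutual distances greater than $r_j$. Send each point of $S$ to a nearest point of $S_J$, and each point of $S_j$ to a nearest point of $S_{j-1}$. This defines nested partitions. The partition at level $j$ has at most $(C_0R/r_j)^k$ parts, each of diameter at most $4r_j$.

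Match as much mass as possible within parts, from level $J$ up to level $0$. The mass left unmatched at level $j$ is $\frac12\sum_A|\lambda_n(A)-\lambda(A)|$, summed over the parts $A$ at that level. Cauchy–Schwarz gives

$$
\mathbb EW_p^p(\lambda_n,\lambda)\le(4r_J)^p+\sum_{j=1}^J(8r_j)^p\sqrt{(C_0R/r_j)^k/n}.
$$

The summands grow geometrically. For the first claim, take the largest $J$ with $(C_0R/r_J)^k\le n$; if there is none, the claim is trivial. For the second, take the least $J$ with $r_J\le\rho$. The finest parts are then single points, so the first term can be dropped. ∎

### 3.3. Dirichlet laws of prescribed width

Let $0<\rho\le1$, and let $z\in\Delta_D$ satisfy $z_g\ge1/(4d)$ for all $g$. Define

$$
Q_{z,\rho}=\mathrm{Dir}(a),\qquad a_g=\lceil dz_g/\rho^2\rceil .
$$

If $z$ is the barycentre and $\rho=1$, this is the uniform distribution.

**Lemma 3.3.** *With constants independent of $d$, $z$ and $\rho$, the law $Q=Q_{z,\rho}$ has the following properties.*

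- *(a) $\int\|x-z\|_1^q\,dQ(x)\le C_q\rho^q$ for every $q\ge1$.*
- *(b) $Q(B(x,r))\le(Cr/\rho)^D$ for all $x$ and $r$.*
- *(c) $Q(\mathrm{ev}\ge(8e)^{-2})\ge1/2$.*
- *(d) $W_2(QK_\ell,Q)\le3d/(\rho\ell)$.*
- *(e) If $p\in[1,2]$ and $D>2p$, the empirical measure $Q_n$ satisfies $\mathbb EW_p^p(Q_n,Q)\le C_p\rho^pn^{-p/D}$.*

*Proof.* Put $\alpha=\sum_ga_g$. Then $d/\rho^2\le\alpha\le d/\rho^2+d$, $a_g\ge\alpha/(8d)$ and $\|a/\alpha-z\|_1\le2\rho^2$.

(a) Write $X=G/\sum_gG_g$, with independent $G_g\sim\mathrm{Gamma}(a_g)$. Since $X$ is independent of the sum, $X=\mathbb E[G\mid X]/\alpha$. Jensen's inequality and the Marcinkiewicz–Zygmund inequality give $\|X_g-a_g/\alpha\|_{L^q}\le C_q\sqrt{a_g}/\alpha$. These bounds sum to at most $C_q\sqrt{d/\alpha}\le C_q\rho$.

(b) By (2.3), the density of the first $D$ coordinates is

$$
\frac{\alpha^{d-1}}{\mathrm{Po}(\alpha,\alpha)}\prod_g\mathrm{Po}(\alpha x_g,a_g-1)\le e\,\alpha^{d-1/2}\Big(\frac{8d}\alpha\Big)^{d/2}\le\Big(\frac{Cd}\rho\Big)^D.
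$$

An $\ell_1$ ball of radius $r$ in $\mathbb R^D$ has volume $(2r)^D/D!\le(2er/D)^D$.

(c) The digamma function lies between $\log a-1/a$ and $\log a$. Hence $\mathbb E\log X_g\ge\log(a_g/\alpha)-1$, and $\mathbb E\log(1/\mathrm{ev}(X))\le\log(8e)$. Apply Markov's inequality.

(d) Use Lemma 3.1 and $\sum_g\sqrt{a_g}\le\sqrt{d\alpha}\le\sqrt2\,d/\rho$.

(e) Split the simplex into $B(z,\rho)$, indexed by $j=0$, and the shells $B(z,2^j\rho)\setminus B(z,2^{j-1}\rho)$ for $j\ge1$. By (a), their masses satisfy $w_j\le C2^{-6j}$. Let $n_j$ be the sample counts, and let $\widetilde Q$ be $Q$ with the shells reweighted to $n_j/n$. Lemma 3.2 in each shell, followed by Jensen's inequality, gives

$$
\mathbb EW_p^p(Q_n,\widetilde Q)\le C\rho^pn^{-p/D}\sum_j2^{jp}w_j^{1-p/D}.
$$

Routing the surplus mass through $z$ gives $W_p^p(\widetilde Q,Q)\le C\sum_j(2^j\rho)^p|n_j/n-w_j|$. Also,

$$
\mathbb E|n_j/n-w_j|\le\min\{2w_j,\sqrt{w_j/n}\}\le2w_j^{1-p/D}n^{-p/D}.
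$$

Since $1-p/D>1/2$ and $p\le2$, the series is bounded by an absolute constant. ∎

## 4. Proofs

### 4.1. Proof of Theorem 2.4

Write $|\cdot|$ for the $\ell_1$ norm on $\mathbb R^D$. The key lemma attaches to any set of small volume one convex function that detects all sufficiently spread-out noise within that set.

**Lemma 4.1.** *Let $A\subset\mathbb R^D$ be a bounded Borel set of positive volume. There is a convex function $\phi:\mathbb R^D\to\mathbb R$, $1$-Lipschitz for $|\cdot|$, with the following property. If $x\in\mathbb R^D$, and $\xi$ is a centred random vector with density at most $F$ such that $\mathbb P(x+\xi/2\in A)\ge3/4$, then*

$$
\mathbb E\phi(x+\xi)-\phi(x)\ge\frac{D}{700\,(F^2\,\mathrm{vol}A)^{1/D}}.
$$

*Proof.* Let $\Theta$ be the Brenier map from the uniform law on $A$ to the uniform law on $[-1,1]^D$. Let $\phi$ be the supremum of those tangent planes of its potential whose slopes lie in the cube. Then $\phi$ is finite, convex and $1$-Lipschitz, and $\Theta(y)\in\partial\phi(y)$ for almost every $y\in A$.

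Fix $q_0\in\partial\phi(x)$ and put

$$
\psi(v)=\phi(x+v)-\phi(x)-\langle q_0,v\rangle\ge0.
$$

The quantity to be bounded is $\mathbb E\psi(\xi)$. Take any $h>\mathbb E\psi(\xi)$, and define

$$
K=\{v:\psi(v)\le4h,\ x+v/2\in A\},\qquad P=\{q:\langle q,w\rangle\le4h+\psi(w)\text{ for all }w\}.
$$

The set $P$ is compact and convex. Since $\mathbb P(\xi\in K)\ge1/2$, we have $\mathrm{vol}K\ge1/(2F)$.

If $v\in K$ and $q\in\partial\psi(v/2)$, then for every $w$,

$$
\tfrac12\langle q,w\rangle\le\psi\big(\tfrac{v+w}2\big)-\psi\big(\tfrac v2\big)\le\tfrac12\psi(v)+\tfrac12\psi(w).
$$

So $q\in P$. Thus $\Theta$ sends almost all of $x+K/2\subset A$ into $q_0+P$. Comparing masses gives

$$
\mathrm{vol}P\ge\frac{\mathrm{vol}K}{\mathrm{vol}A}\ge\frac1{2F\,\mathrm{vol}A}.
$$

Let $b\in P$ be the point given by the Blaschke–Santaló inequality, and put $\sigma(w)=\max_{q\in P}\langle q-b,w\rangle\ge0$. Since $\mathbb E\xi=0$, the definition of $P$ gives $\mathbb E\sigma(\xi)\le5h$. Hence $\xi$ lies in $\{\sigma\le10h\}=10h(P-b)^\circ$ with probability at least $1/2$. Therefore

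$$
\frac1{2F}\le(10h)^D\,\mathrm{vol}((P-b)^\circ)\le(10h)^D\Big(\frac{2\pi e}D\Big)^D\,2F\,\mathrm{vol}A.
$$

The lemma follows because $80\pi e<700$. ∎

*Proof of Theorem 2.4.* All constants depend only on $\gamma,\tau,c_*$. Put $N=\mathcal N(\varepsilon,\tau;\mu)$, and let $\mathcal C$ be the centres of a corresponding cover. Put $\eta=\sqrt{d/t}$, so that $\eta^2=\varepsilon\rho$ and $\rho\le1$.

Let $c_0>0$ be a small constant. If $\varepsilon>c_0\rho$, cover the part of the simplex in each of the $N$ balls by $(1+4\varepsilon/\rho)^D\le(C\varepsilon/\rho)^D$ balls of radius $\rho$, and we are done. So assume that $\varepsilon\le c_0\rho$. Then

$$
\eta^2\le\varepsilon\le c_0,\qquad \eta\le\sqrt{c_0}\,\rho,\qquad t\ge d/c_0.
$$

From now on we drop the last coordinate and work in $\mathbb R^D$, with balls taken for $|\cdot|$. This does not increase distances, and on the simplex it shrinks them by a factor of at most $2$.

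**Step 1: the noise at a typical cell.** Put $c_1=c_*\tau/2$, and take $c_0$ small enough that $c_1t\ge1$. Call a pair $(x,\ell)$ *good* if $\mathrm{ev}(x)\ge\gamma$, $c_1t\le\ell\le t/\tau$, and

$$
\mathbb P\big(\mathrm{dist}(\widehat X,\mathcal C)>\varepsilon+\varepsilon/\tau\ \big|\ X=x,\ T=\ell\big)\le\tfrac14 .
$$

An optimal coupling of $\nu$ and $\mu$ shows that the unconditional probability of this event is at most $2\tau$. By Markov's inequality and (2.2),

$$
\mathbb P\big(\mathrm{ev}(X)\ge\gamma,\ (X,T)\text{ is not good}\big)\le8\tau+2\tau=10\tau. \tag{4.1}
$$

Fix a good pair and condition on it. Let $V$ be independent and uniform on $[-\frac12,\frac12]^D$, and put $\xi=\widehat X-x+V/\ell$. Then $\mathbb E\xi=0$ and

$$
|V/\ell|\le\frac{\eta^2}{2c_1}\le\frac\varepsilon{2c_1},\qquad \mathbb E|\xi|\le\sqrt{d/\ell}+\frac{\eta^2}{2c_1}\le C_1\eta. \tag{4.2}
$$

Put $R=4C_1\eta$, so that $\mathbb P(|\xi|\le R)\ge3/4$. Take $c_0$ small enough that $R\le\rho$.

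A multinomial vector is a Poisson vector conditioned on its sum. By (2.3), each value of $\widehat X$ has probability at most $e\sqrt\ell\prod_{g=1}^d(\ell x_g)^{-1/2}$. So $\xi$ has density at most

$$
e\,\ell^{D/2}(d/\gamma)^{d/2}\le(C_2d/\eta)^D=:F. \tag{4.3}
$$

**Step 2: the good cells have a neighbourhood of small volume.** Let $G$ be the set of profiles that belong to some good pair. Let $A_0$ be the neighbourhood of $\mathcal C$ of radius $\varepsilon(1+1/\tau+1/(2c_1))$. Then $\mathrm{vol}A_0\le N(C\varepsilon/D)^D$.

For a good pair, $x+\xi$ lies in $A_0\cap B(x,R)$ with probability at least $1/2$. Hence

$$
\mathrm{vol}(A_0\cap B(x,R))\ge\frac1{2F}\qquad\text{for all }x\in G.
$$

A maximal subset of $G$ with mutual distances greater than $2R$ therefore has at most $2F\,\mathrm{vol}A_0$ points. Let $A$ be the union of the balls of radius $3R$ around them. Then $B(x,R)\subset A$ for all $x\in G$, and

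$$
\mathrm{vol}A\le2F\,(6eR/D)^D\,\mathrm{vol}A_0\le N(C_3\varepsilon/D)^D. \tag{4.4}
$$

**Step 3: covering the thick points.** Let $\delta>0$ be a constant, chosen below. Call $x\in G$ *thick* if

$$
\mathrm{vol}(A\cap B(x,11\rho))>(\delta\rho/D)^D,
$$

and *thin* otherwise. By (4.4), a maximal set of thick points with mutual distances greater than $22\rho$ has at most $N(C_3\varepsilon/(\delta\rho))^D$ elements. A ball of radius $22\rho$ is covered by $89^D$ balls of radius $\rho/2$. So the thick points are covered by at most $N(89C_3\varepsilon/(\delta\rho))^D$ balls of radius $\rho$ in the original metric.

In view of (4.1), it remains to choose $\delta$ so that

$$
\pi_0:=\mathbb P\big((X,T)\text{ is good and }X\text{ is thin}\big)\le\tau .
$$

**Step 4: thin points are rare.** Let $Z$ be a finite $\rho$-net of the simplex. For $z\in Z$, let $\phi_z$ be the function of Lemma 4.1 for $A_z=A\cap B(z,6\rho)$, normalized by $\phi_z(z)=0$. If $A_z$ has volume zero, put $\phi_z=0$. Define

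$$
H(v)=2\sum_{g=1}^D\sqrt{v_g^2+(\rho/D)^2},\qquad f(x)=\max_{z\in Z}\{\phi_z(x)-H(x-z)\}.
$$

We have $2|v|\le H(v)\le2|v|+2\rho$, and the Hessian of $H$ is at most $2D/\rho$ times the identity. The function $f$ is $3$-Lipschitz.

Fix $x$ in the simplex, and let $z$ attain the maximum. A net point within distance $\rho$ of $x$ shows that $f(x)\ge-5\rho$. On the other hand, $f(x)\le-|x-z|$. Hence $|x-z|\le5\rho$.

Condition on $X=x$ and $T=\ell\ge1$. The noise is centred, and $\mathbb E\|\widehat X-x\|_2^2\le1/\ell$. Since $f\ge\phi_z-H(\cdot-z)$, with equality at $x$,

$$
\mathbb Ef(\widehat X)-f(x)\ge\big[\mathbb E\phi_z(\widehat X)-\phi_z(x)\big]-\frac D{\rho\ell}. \tag{4.5}
$$

The bracket is nonnegative by convexity.

Suppose now that $(x,\ell)$ is good and $x$ is thin. Then $B(x,R)\subset A_z\subset A\cap B(x,11\rho)$. Lemma 4.1, together with (4.2) and (4.3), shows that the bracket is at least

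$$
\frac D{700}\cdot\frac{\eta^2}{C_2^2d^2}\cdot\frac D{\delta\rho}-\frac\varepsilon{2c_1}\ \ge\ \Big(\frac1{2800\,C_2^2\,\delta}-\frac1{2c_1}\Big)\varepsilon .
$$

Average (4.5) over $(X,T)$. By (2.2), its last term contributes at most $2D/(c_*\rho t)\le2\varepsilon/c_*$. Cells with no reads contribute at least $-6\,\mathbb P(T=0)\ge-6\varepsilon/c_*$. Kantorovich duality now gives

$$
3\varepsilon\ge\int f\,d(\nu-\mu)\ge\Big(\frac1{2800\,C_2^2\,\delta}-\frac1{2c_1}\Big)\varepsilon\,\pi_0-\frac{8\varepsilon}{c_*}.
$$

A sufficiently small $\delta$ forces $\pi_0\le\tau$. ∎

### 4.2. Proof of Theorem 2.5

We first obtain the term $dn/m$.

**Lemma 4.2.** *There are $c,t_0>0$, depending only on $\gamma$ and $c_*$, such that $\mu(\mathrm{ev}\ge\gamma)\ge1/2$ and $t\ge t_0$ imply $W_1(\nu,\mu)\ge c\min\{1,d/t\}$.*

*Proof.* Take $t_0\ge16/c_*$, and put $\lambda=\min\{d,c_*t/16\}\ge1$. The function

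$$
f(x)=\frac1\lambda\sum_{g=1}^de^{-\lambda x_g}
$$

is convex and $1$-Lipschitz on the simplex. By (2.2), with probability at least $1/4$ we have both $\mathrm{ev}(X)\ge\gamma$ and $\lambda\le T\le8t$.

Condition on such a pair $(x,\ell)$. Applying $e^{-v}\ge1-v+v^2/3$, valid for $|v|\le1$, to each read gives

$$
\mathbb Ee^{-\lambda(\widehat X_g-x_g)}\ge1+\frac{\lambda^2x_g(1-x_g)}{3\ell}.
$$

Therefore

$$
\mathbb Ef(\widehat X)-f(x)\ge\frac\lambda{3\ell}\sum_ge^{-\lambda x_g}x_g(1-x_g).
$$

The positive parts of $\log(dx_g)$ sum to at most $d$. Since $\mathrm{ev}(x)\ge\gamma$, the negative parts sum to at most $d\log(e/\gamma)$. So at most $d/4$ coordinates are below $(\gamma/e)^4/d$.

The $\lfloor d/2\rfloor\ge d/3$ smallest coordinates are at most $\min\{1/2,2/d\}$. Thus at least $d/12$ coordinates lie between these two bounds, and the last sum is at least $c\gamma^4$.

All other cells with $T\ge1$ contribute nonnegatively, by convexity. Hence $W_1(\nu,\mu)\ge c\gamma^4\lambda/t-2e^{-c_*t}$, which suffices for large $t_0$. ∎

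*Proof of Theorem 2.5.* It is enough to treat $p=1$. If $d/t\ge1$, Lemma 4.2 proves the theorem. Otherwise it gives $\mathcal E_1\ge cd/t$.

If $k>0$, then (2.1) with $\tau=1/2$ gives $1/2\le nL(2\mathcal E_1)^k$. Hence $\mathcal E_1\ge cn^{-1/k}$.

For the middle term, take $\tau=1/44$ and $\varepsilon=C_0\mathcal E_1$, where $C_0\ge44$ is large enough that $\varepsilon\ge d/t$. By (2.1), $\mathcal N(\varepsilon,\tau;\mu)\le n$. The balls given by Theorem 2.4 cover mass at least $1/4$, and each has mass at most $L\rho^k$. Therefore

$$
\frac14\le n\Big(\frac{C\varepsilon}\rho\Big)^DL\rho^k=LC^D\,n\,\varepsilon^{2D-k}\Big(\frac td\Big)^{D-k}.
$$

Take the $(2D-k)$-th root. Since $2D-k\ge D$, the resulting constant does not depend on $d$. ∎

### 4.3. Proof of Theorem 2.6

Under uniform weights, the read counts are independent of the cells. Given the counts, couple each $\widehat X_i$ with $m_i\ge1$ optimally to a draw from $\mu$, independently over $i$. For $m_i=0$, use an independent draw. This gives

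$$
\mathcal E_p(n,m)\le\big(\mathbb E\,b_p(T)^p\big)^{1/p}+\mathbb EW_p(\mu_n,\mu), \tag{4.6}
$$

where $b_p(\ell)=W_p(\mu K_\ell,\mu)$ and $b_p(0)=2$.

**The population.** If $k=0$, take $\mu=Q_{z,\rho}$ with $z$ the barycentre and $\rho\in(0,1]$. If $k=D$, take the same law with $\rho=1$. Lemma 3.3 shows that these belong to the required class.

Now let $2p<k<D$, and put $D_0=\lfloor k\rfloor+1\le D$. A product of $D_0$ self-similar Cantor sets of dimension $k/D_0$ is Ahlfors $k$-regular. Place an affine copy of it in the part of $\Delta_{D_0}$ where all coordinates are at least $1/(2D_0+2)$. Divide the $d$ genes into $D_0+1$ nearly equal blocks, and spread each coordinate evenly over its block. This map is an $\ell_1$ isometry, and all coordinates of its image points are at least $1/(4d)$.

For $n^{-1/k}\le\rho\le1$, let $Z$ be a maximal subset of the image with mutual distances greater than $\rho$. With constants depending only on $k$,

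$$
\#Z\asymp\rho^{-k},\qquad \#(Z\cap B(x,r))\le C(r/\rho)^k\quad(r\ge\rho). \tag{4.7}
$$

Set $\mu=(\#Z)^{-1}\sum_{z\in Z}Q_{z,\rho}$. It is evenly expressed by Lemma 3.3(c).

For the small-ball bound, put $r'=\max\{r,\rho\}$. Lemma 3.3(a) gives

$$
Q_{z,\rho}(B(x,r))\le C_q(1+\|x-z\|_1/r')^{-q}.
$$

Take $q=(k+1)/(1-k/D_0)$. When $r<\rho$, take the geometric mean of this bound and Lemma 3.3(b), with weights $1-k/D$ and $k/D$. For all $r$ we obtain

$$
Q_{z,\rho}(B(x,r))\le C\min\{1,r/\rho\}^k\,(1+\|x-z\|_1/r')^{-k-1}.
$$

Summing over dyadic shells with (4.7) gives $\mu(B(x,r))\le Lr^k$, with $L$ depending only on $k$.

**The error.** Lemma 3.3(d) and convexity give $b_2(\ell)\le6d/(\rho(\ell+1))$ for all $\ell\ge0$. Also

$$
\mathbb E(T+1)^{-2}\le2\,\mathbb E\frac1{(T+1)(T+2)}\le\frac2{t^2}.
$$

So the first term of (4.6) is at most $9d/(\rho t)$.

For the second term, let $n_z$ count the cells drawn from component $z$, and put $\widetilde\mu=\sum_z(n_z/n)Q_{z,\rho}$. Lemma 3.3(e) and Hölder's inequality give

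$$
\mathbb EW_p^p(\mu_n,\widetilde\mu)\le C\rho^p(\#Z/n)^{p/D}.
$$

If $Z$ is a single point, including when $k=0$ or $k=D$, then $\widetilde\mu=\mu$. Otherwise, Lemma 3.3(a) and the separation of $Z$ give $W_p(Q_{z,\rho},Q_{z',\rho})\le C\|z-z'\|_1$. The second part of Lemma 3.2, applied to the component labels, then yields

$$
\mathbb EW_p^p(\widetilde\mu,\mu)\le C\rho^p(\rho^{-k}/n)^{1/2}\le C\rho^p(\rho^{-k}/n)^{p/D}.
$$

In every case,

$$
\mathcal E_p(n,m)\le C\Big(\frac d{\rho t}+\rho^{1-k/D}n^{-1/D}\Big). \tag{4.8}
$$

This settles $k=D$. For $k<D$, the two terms are equal at $\rho_0=((d/t)^Dn)^{1/(2D-k)}$, where both equal the middle term of $\Psi_k$. Take $\rho=\rho_0$ if this value is admissible. If $\rho_0>1$, take $\rho=1$, and the bracket is at most $2d/t$. If $k>0$ and $\rho_0<n^{-1/k}$, take $\rho=n^{-1/k}$, and the bracket is at most $2n^{-1/k}$. Finally, $\mathcal E_p\le2$ always. ∎

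### 4.4. Proof of Proposition 2.8

Let $\mathcal C$ be the support of a realization of $\widehat\mu_n(m)$ with error at most $\mathcal E_1$. By (2.1), $\mathbb E\,\mathrm{dist}(\widehat X,\mathcal C)\le2\mathcal E_1$.

Condition on $X=x$ and $T=\ell\ge1$. For any $y$, Jensen's inequality gives $\|x-y\|_1\le\mathbb E\|\widehat X-y\|_1$. Hence $\mathbb E\|\widehat X-y\|_1\ge\frac12\mathbb E\|\widehat X-x\|_1$.

One read changes $\|\widehat X-y\|_1$ by at most $2/\ell$, so this variable is sub-Gaussian with variance proxy $1/\ell$. The maximal inequality over $y\in\mathcal C$ gives

$$
\mathbb E\,\mathrm{dist}(\widehat X,\mathcal C)\ge\tfrac12\mathbb E\|\widehat X-x\|_1-\sqrt{2\log n/\ell}.
$$

Average over $(X,T)$, using (2.2) and $\mathbb P(T=0)\le(c_*t)^{-1/2}$. ∎

### 4.5. Proof of Theorem 2.9

Constants may now depend on $\mu$, $d$ and $c_*$. We consider designs with $n\le m$.

**Small error forces large depth.** Suppose that $1\le t\le t_1$. By (2.2), there is $\ell_1$ such that $1\le T\le\ell_1$ with probability bounded below. On this event, all the reads hit a single gene with probability at least $d^{-\ell_1}$. So $\nu$ gives the vertices mass bounded below, whereas $\mu$ gives them none. Thus $\mathcal E_1\ge c(t_1)>0$.

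For large $t$, use the test function $\|x\|_2^2/2$ of [7]. Given $(X,T)=(x,\ell)$ with $\ell\ge1$, sequencing increases its mean by $(1-\|x\|_2^2)/(2\ell)$. With probability at least $1/4$, we have $1\le T\le4t$ and $1-\|X\|_2^2$ exceeds a fixed positive constant. Hence $\mathcal E_1\ge c/t-e^{-c_*t}$. Together, these two bounds give

$$
\mathcal E_1\ge c/t\qquad\text{for all }t\ge1. \tag{4.9}
$$

**A covering inequality on the faces.** Fix $\tau_0\in(0,1)$ and put $\tau=\tau_0/(12\cdot2^d)$. Let $\varepsilon=C_0\mathcal E_1$, where $C_0\ge1/\tau$ is large enough that $\varepsilon\ge1/t$. Put $\rho=1/(t\varepsilon)\le1$. We claim that if $\varepsilon\le\rho$, then

$$
\mathcal N(\rho,\tau_0;\mu)\le C\,\mathcal N(\varepsilon,\tau;\mu)\,(\varepsilon/\rho)^{s-1}. \tag{4.10}
$$

Let $J$ be a set of $j\ge s$ genes, and merge all genes outside $J$ into one fixed gene of $J$. This linear map is $1$-Lipschitz, commutes with multinomial sampling, and fixes the face indexed by $J$. Choose $\gamma>0$ so that the profiles with support exactly $J$, and with evenness less than $\gamma$ within that face, have mass at most $\tau$.

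Apply Theorem 2.4 to the merged experiment, with $j$ genes and with $j\varepsilon$ in place of $\varepsilon$. The radius in that theorem is then $\rho$. Apart from mass $12\tau$, the profiles with support $J$ are covered by at most

$$
\mathcal N(\varepsilon,\tau;\mu)(Cj\varepsilon/\rho)^{j-1}\le C'\,\mathcal N(\varepsilon,\tau;\mu)(\varepsilon/\rho)^{s-1}
$$

balls of that radius. Summing over $J$ proves (4.10).

**Part (a).** Suppose that $\mathcal N(r,\tau_0;\mu)\ge ar^{-k}$ for $r\le1$. We may assume that $\varepsilon\le1$. By (2.1),

$$
n\ge\mathcal N(\varepsilon,\tau;\mu)\ge a\varepsilon^{-k},\qquad m=\frac n{\rho\varepsilon}.
$$

If $\rho\le\varepsilon$, then $m\ge a\varepsilon^{-k-2}$. If $\varepsilon<\rho\le1$, then (4.10) gives $n\ge c\rho^{s-1-k}\varepsilon^{1-s}$, and so

$$
m\ge c\,\rho^{s-2-k}\varepsilon^{-s}\ge c\,\varepsilon^{-\min\{k+2,s\}}.
$$

This proves the second assertion of (a). If $d_*(\mu)\ge k$, its hypothesis holds with any smaller positive exponent in place of $k$. The first assertion follows.

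**Part (b).** Consider any sequence of designs with $\mathcal E_1\to0$, and take $0<k'<k<k''$. Since $d_*(\mu)=k$, some $\tau_0$ satisfies $\mathcal N(r,\tau_0;\mu)\ge ar^{-k'}$ for all $r\le1$. Since $d_p^*(\mu)=k$, eventually $\mathcal N(\varepsilon,\tau;\mu)\le\varepsilon^{-k''}$.

By (4.10), either $\rho\le\varepsilon$ or $\rho^{s-1-k'}\le C\varepsilon^{s-1-k''}$. As $k<s-1$, letting $k',k''\to k$ gives $\rho\le\mathcal E_1^{1-o(1)}$. Thus both the number of cells and the depth must be large:

$$
n\ge\mathcal E_1^{-k+o(1)},\qquad t\ge\mathcal E_1^{-2+o(1)}. \tag{4.11}
$$

In particular, $\mathcal E_p^*(m)\ge m^{-1/(k+2)-o(1)}$.

The matching upper bound is that of [7]. Indeed, (2.2) gives $\mathbb E\|\widehat X-X\|_1^2\le Cd/t$. With [13, Theorem 1], this yields $\mathcal E_p\le Ct^{-1/2}+Cn^{-1/k''}$ for every $k''>k$. Take $n=\lceil m^{k/(k+2)}\rceil$.

For a minimizing design, (4.11) now gives $n\ge m^{k/(k+2)-o(1)}$ and $t\ge m^{2/(k+2)-o(1)}$. Since $nt=m$, both exponents are exact. ∎

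### 4.6. Proof of Theorem 2.10

Constants may depend on $d$, $p$ and $\kappa$. Every population below dominates a positive multiple of the uniform law, so both of its Wasserstein dimensions equal $D$. By (2.1) and Lemma 3.2,

$$
\mathcal E_1\ge cn^{-1/D},\qquad \mathbb EW_p(\mu_n,\mu)\le Cn^{-1/D}.
$$

For the uniform law, (4.8) and (4.9) give $\mathcal E_p\asymp n^{-1/D}+t^{-1}$. Minimizing over $n$ proves (a), and also the case $\kappa=D+1$ of (b).

For the other cases, choose $\beta\in[0,1)$ with $\kappa=D+2/(1+\beta)$, and let $z$ be the barycentre. Define

$$
\mu=(1-2^{-\beta})\sum_{j\ge0}2^{-j\beta}Q_{z,2^{-j}}\quad\text{if }\beta>0,\qquad \mu=\tfrac12(Q_{z,1}+\delta_z)\quad\text{if }\beta=0.
$$

Every population satisfies $b_1(\ell)\le\sqrt{d/\ell}$, which is enough when $\beta=0$. When $\beta>0$, we combine this with Lemma 3.3(d):

$$
b_1(\ell)\le C\sum_{j\ge0}2^{-j\beta}\min\{\ell^{-1/2},2^j/\ell\}\le C\ell^{-(1+\beta)/2}.
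$$

By (4.6), (2.2) and Jensen's inequality, $\mathcal E_1\le C(n^{-1/D}+t^{-(1+\beta)/2})$.

For the lower bound, use the convex $1$-Lipschitz function $f(x)=|x_1-1/d|$. The second and fourth binomial moments give $\mathbb E|\widehat X_1-x_1|\ge c_2t^{-1/2}$, given $(X,T)=(x,\ell)$ with $1\le\ell\le4t$ and $x_1\in[1/(2d),3/4]$. If $f(x)\le c_3t^{-1/2}$ for a sufficiently small constant $c_3$, it follows that

$$
\mathbb Ef(\widehat X)-f(x)\ge\mathbb E|\widehat X_1-x_1|-2f(x)\ge\tfrac12c_2t^{-1/2}.
$$

By Lemma 3.3(a), every component with $2^j\ge C\sqrt t$ gives these profiles mass at least $1/2$. Their total $\mu$-mass is therefore at least $ct^{-\beta/2}$. This also holds when $\beta=0$, because of the atom.

The count $T$ is independent of $X$, and all other cells with $T\ge1$ contribute nonnegatively. Hence $\mathcal E_1\ge ct^{-(1+\beta)/2}-e^{-t}$. Bounded $t$ is covered by (4.9). We conclude that

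$$
\mathcal E_1(n,m)\asymp n^{-1/D}+(n/m)^{(1+\beta)/2},
$$

and the minimum over $n$ is of order $m^{-1/\kappa}$. ∎

## 5. Conclusion and future works

For a population of Wasserstein dimension $k$ whose cells express more than $k+1$ genes, the allocation

$$
n=m^{\frac k{k+2}+o(1)}
$$

of [7] is optimal for that very population. The faster rate $m^{-1/(k+1)}$ is possible for populations that fill the simplex. In finite samples, Theorems 2.5 and 2.6 give the exact order of the best-case error for evenly expressed populations, in the ranges stated there.

Several questions remain. We have not determined the best-case error for $0<k\le2p$, where Theorem 2.5 holds but Theorem 2.6 does not apply. When the two Wasserstein dimensions differ, Theorem 2.9 gives only a lower bound. It would also be useful to have a finite-sample bound for strongly uneven profiles that interpolates between Theorem 2.5 and Proposition 2.8.

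The proof of Theorem 2.4 uses little about multinomial sampling. It needs centred noise, a second-moment bound, and a density bound after smoothing. The same approach may therefore apply to the other measurement models that [7] proposes for study.
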